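# The Analytic Center Quadratic Cut Method Adapts to Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analytic center quadratic cut method solves strongly monotone variational inequalities over a set given by a separation oracle. It takes no extragradient step and is told nothing about smoothness. It is shown here that it exploits smoothness nevertheless. If the operator and the normals returned by the oracle are Lipschitz on finitely many pieces, the number of cuts is nearly linear in the resulting condition number. The accuracy $\epsilon$ then enters through a factor $\exp(O(\sqrt{\ln(1/\epsilon)}))$, which is exact up to the constant in the exponent. Under the same smoothness assumption, a version for merely monotone operators reaches gap $\delta$ with $O(\delta^{-1}\ln^2(1/\delta))$ cuts. Hölder continuous data give intermediate rates. The bounds do not depend on the dimension if every linear cut is accompanied by a redundant ball constraint. Without this device, the strongly monotone bounds hold with a dimension dependent term.

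**Key words:** Variational inequalities, Analytic center, Quadratic cuts, Separation oracle, Hölder continuity.

**Résumé**

On montre que la méthode des centres analytiques avec coupes quadratiques profite de la régularité d'une inéquation variationnelle fortement monotone sans la connaître. Si l'opérateur et l'oracle sont lipschitziens par morceaux, le nombre de coupes croît presque linéairement avec le conditionnement, sans aucun pas d'extragradient.

# 1 Introduction

Sharifi Mokhtarian [12] solves a strongly monotone variational inequality by cutting repeatedly through an approximate analytic center. The cut is quadratic when the center is feasible, and is supplied by a separation oracle otherwise. The bound obtained there for reaching squared distance $\epsilon$ grows at least like $\epsilon^{-2}$. Lüthi and Büeler [4] had introduced these quadratic cuts for explicitly given feasible sets, with convergence of order $1/\sqrt k$ after $k$ cuts. Linear cuts were studied by Goffin, Marcotte and Zhu [2] and by Nesterov and Vial [9], who need $O(\delta^{-2})$ cuts for gap $\delta$.

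None of these estimates improves on the rate of a subgradient method. For Lipschitz operators, extragradient methods need only $O(1/\delta)$ steps [5], or $O(\kappa\ln(1/\epsilon))$ steps when the condition number is $\kappa$ [8]. In high dimension these orders cannot be improved by deterministic first-order methods [11, 15]. For Hölder exponent $\nu$, the universal method of Stonyakin et al. [13] needs $O(\delta^{-2/(1+\nu)})$ steps.

This paper shows that analytic centers attain the same powers of $\delta$ and $\kappa$ by themselves. Suppose that the operator and the oracle normals are $\nu$-Hölder on $p$ unknown pieces, with constants adding up to $L$. Let $\alpha$ be the modulus of strong monotonicity and $\kappa=L/\alpha$. Let $\ell$ denote a logarithm of the accuracy and of the problem parameters. Under the normalization of Section 2, the following numbers of cuts suffice, up to constants depending only on $\nu$.

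| | $0\le\nu<1$ | $\nu=1$ |
|---|---|---|
| $\alpha=0$, gap $\delta$ | $(L/\delta)^{\frac2{1+\nu}}+p\ell\ln(2p\ell)$ | $\frac L\delta\ln^2(2+\frac L\delta)+p\ell\ln(2p\ell)$ |
| $\alpha>0$, squared distance $\epsilon$ | $\kappa^{\frac2{1+\nu}}\epsilon^{-\frac{1-\nu}{1+\nu}}+p\ln(2p)\,e^{O(\sqrt\ell)}$ | $(\kappa+p)\ln^2(2+\kappa+p)\,e^{O(\sqrt\ell)}$ |

The algorithm uses none of $\nu$, $L$ and $p$. Its iteration differs from that of [12] in one respect: a redundant ball constraint is added with each linear cut, in the role of the proximal term of [6, 9]. For the unchanged iteration, the second row holds with $p$ replaced by $p+1/\alpha+m/r^2$, where $m$ is the dimension and $r$ measures the interior of the feasible set.

The factor $e^{O(\sqrt\ell)}$ is necessary for $\nu=1$. The method of [12] needs $\exp(\Omega(\sqrt{\ln(1/\epsilon)}))$ cuts even for an affine operator in one variable. Section 5 proves this and gives two ways of removing the factor under additional assumptions.

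The proof rests on two facts. First, the centers move diffusively: $n$ cuts displace the center by about $\sqrt n$ units, rather than $n$. Second, the slacks of successive cuts form a Riemann sum for the line integral of the operator along the path of centers. Along a diffusive path such a sum is small, by the argument behind Young's inequality for Stieltjes integrals [14].

For convex minimization, Lan [3] and Obozov and Gasnikov [10] obtain fast cutting plane methods by building acceleration into the choice of query points. Zhang and Sra [16] analyze the level method on piecewise smooth functions by comparing iterates that lie in the same piece, and that idea is used below. All three works rely on function values, which are not available here.

The Euclidean norm is denoted by $\|\cdot\|$, the closed unit ball of $\mathsf R^m$ by $B$, and the interior of $\Omega$ by $\Omega_{int}$. For a positive definite matrix $A$, $\|u\|_A=\langle u,Au\rangle^{1/2}$ and $\|u\|_A^*=\langle u,A^{-1}u\rangle^{1/2}$. The letter $C$ stands for absolute constants, and $C_\nu$ for constants depending only on $\nu$. Their values may change from line to line.

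# 2 Problem Formulation and Basic Definitions

Let $\Gamma\subset B$ be closed and convex, with nonempty interior. Let $T:\Gamma\to\mathsf R^m$ satisfy, for a known $0\le\alpha\le1$,

$$\|T(y)\|\le1,\qquad \langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2\qquad\forall x,y\in\Gamma .$$

A solution of $VI(\Gamma,T)$ will mean a point $y^*\in\Gamma$ such that

$$\langle T(y),y-y^*\rangle\ge\alpha\|y-y^*\|^2\qquad\forall y\in\Gamma. \tag{1}$$

For continuous $T$ this is the usual notion [12, Theorem 2.1].

A solution exists without continuity. By the theorem of Debrunner and Flor [1], if $S$ is monotone and $F$ is continuous on $\Gamma$, then some $y^*\in\Gamma$ satisfies $\langle S(y)-F(y^*),y-y^*\rangle\ge0$ for all $y\in\Gamma$. The choice $S=T-\alpha I$, $F=-\alpha I$ gives (1). If $\alpha>0$ the solution is unique, as is seen by applying (1) at the midpoint of two solutions. One solution $y^*$ is fixed from now on.

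**Definition 2.1** *A point $y$ is an $\epsilon$-approximation of $y^*$ if $\|y-y^*\|^2\le\epsilon$. A point $y\in\Gamma$ has gap at most $\delta$ if $\langle T(u),y-u\rangle\le\delta$ for all $u\in\Gamma$.*

At $y\in B$, the separation oracle either confirms that $y\in\Gamma$ or returns $a(y)\neq0$ with $\langle a(y),y-x\rangle\ge0$ for all $x\in\Gamma$. The length of $a(y)$ does not affect the algorithm, so it may be chosen to suit the analysis. Put $g=T$ on $\Gamma$ and $g=a$ outside $\Gamma$. The following is assumed throughout.

**(A1)** There are $0<r\le1$ and $z\in\Gamma$ with $\|z\|\le1-r$ such that $\|a(y)\|\le1/r$ and $\langle a(y),y-z\rangle\ge1$ for all $y\in B\setminus\Gamma$.

**(A2)** For some $0\le\nu\le1$, the ball $B$ is partitioned into pieces $X_1,\dots,X_p$, each contained in $\Gamma$ or disjoint from it, such that $\|g(x)-g(y)\|\le L_i\|x-y\|^\nu$ for $x,y\in X_i$. The sum of the $L_i$ is denoted by $L$.

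**Remark.** Three cases are of particular interest.

1. If $\Gamma$ contains a ball of radius $r$, then every operator and oracle as above satisfy the assumptions with $\|a\|=1/r$, $\nu=0$, $p=2$ and $L\le4/r$.
2. If $\Gamma=B$ and $T$ is $\nu$-Hölder with constant $L$, then $p=r=1$.
3. Let $T$ be $L_T$-Lipschitz, and let $\Gamma$ be cut out of $B$ by $n$ convex inequalities $F_i\le0$ with $\beta$-Lipschitz gradients. Suppose that $F_i(z)\le-\eta<0$ for all $i$ at some $z\in B_{int}$, and that the oracle returns the gradient direction of a violated inequality. With $a=\nabla F_i/\eta$, the assumptions hold with $\nu=1$, $p=n+1$, $L=L_T+n\beta/\eta$ and some $r>0$.

# 3 Analytic Center

Let $\Omega$ have nonempty interior and be described by $N$ inequalities $f\ge0$, repetitions being allowed. Each $f$ is a nonconstant function of the form

$$f(y)=\text{(affine function of }y)-\alpha_f\|y\|^2,\qquad\alpha_f\ge0,$$

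and one of the inequalities describes $B$. The potential $\phi=-\sum_f\ln f$ attains its minimum $P$ at a unique point $c$, the analytic center. The "excess" and the "curvature" are defined by

$$E(y)=\phi(y)-P,\qquad \lambda=\sum_f\frac{\alpha_f}{f(c)} .$$

A point with $E(y)\le1$ is called an "approximate center". The $\theta$-centers of [12] have this property, since a Newton decrement $\theta<1$ implies $E\le-\theta-\ln(1-\theta)$ [7, Theorem 4.1.13].

**Lemma 3.1** *Let $\psi(x)=x-1-\ln x\ge0$. Then*

$$\sum_f\frac{f(y)}{f(c)}=N-\lambda\|y-c\|^2\qquad\forall y\in\mathsf R^m, \tag{2}$$

$$E(y)=\lambda\|y-c\|^2+\sum_f\psi\Big(\frac{f(y)}{f(c)}\Big)\qquad\forall y\in\Omega_{int}. \tag{3}$$

*If $\bar y$ is an approximate center and $y\in\Omega_{int}$, then for every $f$*

$$f(y)\le2(1+E(y))f(c),\qquad f(c)\le7f(\bar y),\qquad \|y-\bar y\|\le\frac{1+\sqrt{E(y)}}{\sqrt\lambda}. \tag{4}$$

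**Proof.** Expand each $f$ at $c$ and use the optimality condition $\sum_f\nabla f(c)/f(c)=0$. This gives (2). Equation (3) follows from (2) and $-\ln x=\psi(x)+1-x$. Every term on the right of (3) is at most $E(y)$. Since $\psi(x)\ge x/2-1$, and $\psi(x)>1$ for $x\le1/7$, the inequalities (4) follow. □

Now let a cut $s\ge0$ of the same form be added through an approximate center $\bar y$, so that $s(\bar y)=0$, and suppose that $\nabla s(\bar y)\ne0$. One copy of the redundant inequality $2-\|y\|^2\ge0$ may be added at the same time. Quantities belonging to the new system carry the superscript $+$. The size of the cut is measured by

$$\pi=\max_{y\in\Omega_{int}}s(y)e^{-E(y)}>0 .$$

**Lemma 3.2** *The minimum potentials satisfy $-\ln(2\pi)\le P^+-P\le-\ln\pi$. Moreover,*

$$E(y)-E^+(y)\le3+\ln(1+E(y))\qquad\forall y\in\Omega^+_{int}. \tag{5}$$

**Proof.** The minimum of $\phi-\ln s$ is $P-\ln\pi$, and $0\le\ln(2-\|y\|^2)\le\ln2$ on $B$. This proves the first claim, and also shows that

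$$E(y)-E^+(y)\le\ln\frac{2s(y)}\pi .$$

Let $\tau=1/(1+E(y))$ and $x=\bar y+\tau(y-\bar y)$. Convexity of $E$ gives $E(x)\le2$, and concavity of $s$ gives $s(x)\ge\tau s(y)$. Hence $\pi\ge e^{-2}\tau s(y)$, which yields (5). □

# 4 Algorithm and Its Convergence

In the $k$-th iteration, $\Omega^k$ denotes the localization set together with its list of inequalities. The set $\Gamma^k\supset\Gamma$ is the part of $B$ that satisfies the feasibility cuts. Positive multiples of an inequality give the same centers, so $r$ need not be known.

**Algorithm**

**0.** (Initialization) Let $\Omega^0$ be given by $h(y)=(1-\|y\|^2)/r\ge0$. Set $y^0=0$ and $k=0$.

**1.** Call the oracle at $y^k$. If $y^k\in\Gamma$ and $T(y^k)=0$, stop. Otherwise add the cut $s_k\ge0$, where

$$s_k(y)=\begin{cases}\langle T(y^k),y^k-y\rangle-\alpha\|y-y^k\|^2&\text{if }y^k\in\Gamma\quad\text{(operator cut)},\\ \langle a(y^k),y^k-y\rangle&\text{if }y^k\notin\Gamma\quad\text{(feasibility cut)}.\end{cases}$$

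**2.** If the cut is linear, add one more copy of $2-\|y\|^2\ge0$.

**3.** Call the new system $\Omega^{k+1}$ and find an approximate center $y^{k+1}$ of it. Increase $k$ by one and go to Step 1.

Without Step 2, and with $\theta$-centers, this is the iteration of [12]. A stop in Step 1 gives an exact solution, so it will be assumed that none occurs. The quantities of Section 3 for $\Omega^k$ and $s_k$ are written $N_k$, $c^k$, $P_k$, $E_k$, $\lambda_k$ and $\pi_k$. Further, let

$$\sigma_k=s_k(y^*),\qquad W_k=\sum_{j<k,\ y^j\in\Gamma}\frac1{s_j(c^k)} .$$

Then $N_k\le2k+1$, $0\le\sigma_k\le2/r$, $\pi_k\le2/r$ and $\lambda_k\ge1+\alpha W_k$. On $B$, an operator cut is at most $2$.

Progress will be measured by two quantities, which take the place of the stopping rule of [12]:

$$\epsilon_k=\frac{4N_k}{\alpha W_k}\quad(\alpha>0),\qquad \delta_k=\min_w\max_{u\in\Gamma^k}\sum_jw_j\langle T(y^j),y^j-u\rangle .$$

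Here $w$ ranges over probability vectors on the indices $j<k$ of the operator cuts. Both quantities are infinite until an operator cut has been made, and neither requires further oracle calls.

Since $y^*\in\Omega^k$, equation (2) shows that every point of $\Omega^k$ is an $\epsilon_k$-approximation of $y^*$. This includes $y^k$ and all later iterates, which need not be feasible. A feasible $\epsilon_k$-approximation is obtained in the remark after Theorem 4.3.

The sequence $\delta_k$ is nonincreasing. For a minimizing $w$, the point $\bar y=\sum_jw_jy^j\in\Gamma$ has gap at most $\delta_k$, by monotonicity. By (1), it also satisfies

$$\alpha\|\bar y-y^*\|^2\le\delta_k. \tag{6}$$

The first lemma shows that the centers move diffusively.

**Lemma 4.1** *For $t\ge0$ and $n\ge1$,*

$$E_t(y^{t+n})\le13\,n\ln(2n),\qquad\|y^{t+n}-y^t\|^2\le\frac{25\,n\ln(2n)}{\lambda_t}.$$

**Proof.** Let $\bar E=\max_{t\le j\le t+n}E_j(y^{t+n})$. Since $E_{t+n}(y^{t+n})\le1$, summing (5) gives

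$$\bar E\le1+n\big(3+\ln(1+\bar E)\big).$$

Also, $\ln(1+\bar E)\le\ln(2n)-1+(1+\bar E)/(2n)$. Therefore

$$\bar E\le3+4n+2n\ln(2n)\le13\,n\ln(2n).$$

The second claim now follows from the last inequality of (4). □

Smoothness enters only through the next lemma. It says that slacks are almost additive within a piece.

**Lemma 4.2** *Suppose that $y^i$ and $y^j$ lie in the same piece, with Hölder constant $L'$. Then for all $y$*

$$|s_i(y)-s_i(y^j)-s_j(y)|\le L'\|y^i-y^j\|^\nu\|y-y^j\|. \tag{7}$$

*If $i<j$, then*

$$\pi_j\le14\,s_i(y^j)+\frac{2L'\|y^i-y^j\|^\nu}{\sqrt{\lambda_j}}. \tag{8}$$

**Proof.** The function $s_i-s_j$ is affine and equals $s_i(y^j)$ at $y^j$. Put $v=g(y^i)-g(y^j)$ and $d=y^i-y^j$. The gradient of $s_i-s_j$ is $-v$ for feasibility cuts and $-(v-2\alpha d)$ for operator cuts. In the second case, the monotonicity assumption gives

$$\|v-2\alpha d\|^2=\|v\|^2-4\alpha\big(\langle v,d\rangle-\alpha\|d\|^2\big)\le\|v\|^2 .$$

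Thus (7) follows from (A2).

Let $i<j$ and $y\in\Omega^j_{int}$. Since $s_i(y^j)>0$, inequalities (7) and (4) give

$$s_j(y)\le\big(1+E_j(y)\big)\Big(14\,s_i(y^j)+\frac{2L'\|y^i-y^j\|^\nu}{\sqrt{\lambda_j}}\Big).$$

Since $(1+E)e^{-E}\le1$, this proves (8). □

For $0<\gamma\le1$ and $K=2^q$, define

$$\ell(\gamma)=\ln\frac3{r\gamma},\qquad\rho_j=\frac{\pi_j}{\sigma_j+\gamma},\qquad\Xi(K)=\sum_{l=0}^q(l+1)\,2^{-(1-\nu)l/2}.$$

Note that $\ell(\gamma)\ge1$ and $\ln(1+\rho_j)\le\ell(\gamma)$. Also $\Xi(K)\le(q+1)^2$, and $\Xi(K)\le C_\nu$ if $\nu<1$. The following is the main estimate.

**Lemma 4.3** *Let $K=2^q$ and $K\le k\le2K$. Suppose that $\lambda_j\ge\lambda>0$ for $K\le j<k$. Then*

$$\sum_{j=K}^{k-1}\ln(1+\rho_j)\le15\,p\,\ell(\gamma)+K\ln\Big(1+\frac{1100\,L\,\Xi(K)}{\gamma\,\lambda^{(1+\nu)/2}}\Big).$$

**Proof.** Put $D_l=5\sqrt{(l+1)2^l/\lambda}$ and

$$S=K\sum_{l=0}^q2^{-l}D_l^{1+\nu}\le\frac{25\,K\,\Xi(K)}{\lambda^{(1+\nu)/2}} .$$

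By Lemma 4.1, two iterates whose indices lie in $[K,k)$ and differ by at most $2^l$ are at distance at most $D_l$. By (2), $\|y^j-y^*\|^2\le4N_j/\lambda\le D_q^2$ for $K\le j<k$.

Fix a piece, with constant $L'$. Let $j_1<\dots<j_n$ be the indices in $[K,k)$ whose iterates lie in it. Write $A(i,j)=s_i(y^j)$, so that $A(i,i)=0$, and put

$$x_b=A(j_b,j_{b+1})>0,\qquad Z_b=x_b+\dots+x_{n-1},\qquad Z_n=0 .$$

It will first be shown that

$$Z_b\le\sigma_{j_b}+3L'S\qquad(1\le b\le n). \tag{9}$$

Fix $b$ and let $J=\{j_b,\dots,j_n\}$. For a dyadic subinterval $I$ of $[K,2K)$, let $\Delta(I)$ be the sum of $A$ over consecutive pairs of $J\cap I$, minus $A(\min(J\cap I),\max(J\cap I))$. Set $\Delta(I)=0$ if $J\cap I$ is empty. Then $\Delta(I)=0$ when $I$ has length one.

If $I$ has length $2^l$ and $i\le i'\le i''$ belong to $J\cap I$, then (7) gives

$$A(i,i')+A(i',i'')\le A(i,i'')+L'D_l^{1+\nu}.$$

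At most two applications of this inequality join the two halves $I'$ and $I''$ of $I$. Hence

$$\Delta(I)\le\Delta(I')+\Delta(I'')+2L'D_l^{1+\nu}.$$

There are $K2^{-l}$ dyadic intervals of length $2^l$, so $Z_b\le A(j_b,j_n)+2L'S$. Finally, (7) with $y=y^*$ gives

$$A(j_b,j_n)\le\sigma_{j_b}-\sigma_{j_n}+L'D_q^{1+\nu}\le\sigma_{j_b}+L'S .$$

This proves (9).

Let $Y_b=\max\{Z_b-3L'S,0\}$. This sequence is nonincreasing, and $Y_b\le\sigma_{j_b}$ by (9). Moreover $x_b=Y_b-Y_{b+1}+x_b'$, where $x_b'\ge0$ and $\sum_bx_b'\le3L'S$. The triangle inequality gives $\|y^{j_b}-y^{j_{b+1}}\|^\nu\le(j_{b+1}-j_b)D_0^\nu$. Thus (8) implies

$$\rho_{j_{b+1}}\le14\,\frac{Y_b-Y_{b+1}}{Y_{b+1}+\gamma}+e_b,\qquad e_b=\frac{14x_b'+L'(j_{b+1}-j_b)D_0^{1+\nu}}\gamma ,$$

and $\sum_be_b\le43L'S/\gamma$. Consequently

$$\ln(1+\rho_{j_{b+1}})\le14\ln\frac{Y_b+\gamma}{Y_{b+1}+\gamma}+\ln(1+e_b).$$

The first terms on the right telescope. Their sum is at most $14\,\ell(\gamma)$, because $Y_1\le2/r$. The index $j_1$ contributes at most $\ell(\gamma)$.

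Now sum over the pieces. There are at most $K$ numbers $e_b$ in all, with total at most $43LS/\gamma$. Concavity of the logarithm completes the proof. □

This estimate is turned into progress by the shifted potential

$$G_k(\gamma)=P_k+\ln\gamma+\sum_{j<k}\ln(\sigma_j+\gamma).$$

Its initial value is $G_0(\gamma)=\ln(r\gamma)\ge-\ell(\gamma)$. By Lemma 3.2 and the inequality $(1+\rho)^\Theta\ge\Theta\rho$,

$$G_{j+1}(\gamma)-G_j(\gamma)\ge-\ln(2\rho_j)\ge\ln\frac\Theta2-\Theta\ln(1+\rho_j)\qquad\forall\,\Theta\ge1. \tag{10}$$

Since $\sigma_j\ge0$, it also satisfies

$$G_k(\gamma')\ge G_k(\gamma)-(k+1)\ln(\gamma/\gamma')\qquad(0<\gamma'\le\gamma). \tag{11}$$

**Lemma 4.4** *Suppose that $k\ge1$, $\gamma\le1/10$ and $G_k(\gamma)\ge k/2$. If $\alpha=0$, then $\delta_k\le105\gamma$. If $\alpha>0$, then $\lambda_k\ge\alpha k/(35\gamma)$ and $\epsilon_k\le420\gamma/\alpha$.*

**Proof.** Let $V$ be the sum of $1/f(c^k)$ over $h$ and the feasibility cuts. Put $\gamma_f=0$ for the copies of $2-\|y\|^2$, and $\gamma_f=\gamma$ for the other inequalities. Since $h(y^*)\ge0$ and $2-\|y^*\|^2\ge1$,

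$$G_k(\gamma)\le\sum_f\ln\frac{f(y^*)+\gamma_f}{f(c^k)}\le\sum_f\Big(\frac{f(y^*)+\gamma_f}{f(c^k)}-1\Big)\le\gamma(W_k+V),$$

where the last step uses (2).

At the point $z$ of (A1), the function $h$ and the feasibility cuts are at least $1$, the copies are positive, and the operator cuts are at least $-6$. Thus (2) gives $V-6W_k\le N_k\le3k$. It follows that $k/2\le7\gamma W_k+3k/10$, that is,

$$W_k\ge\frac k{35\gamma}.$$

This proves the claims for $\alpha>0$. If $\alpha=0$, take $w_j=1/(W_ks_j(c^k))$. At a point $u\in\Gamma^k$, all terms of (2) other than the operator cuts are nonnegative. Hence $\delta_k\le N_k/W_k\le105\gamma$. □

A pair $(K,\gamma)$ will be called "good" if $K$ is a power of two, $0<\gamma\le1/10$ and $G_K(\gamma)\ge2K$.

**Lemma 4.5** *There is an absolute constant $C_0$ with the following property. Suppose that $\lambda_j\ge\mu j$ for all $j$, where $\mu>0$. Let $K$ be a power of two and $0<\gamma\le1/10$. Then $(K,\gamma)$ is good whenever*

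$$K\ge C_0\,p\,\ell(\gamma)\log_2(2K)\qquad\text{and}\qquad\zeta(K):=\frac{L\,\Xi(K)}{\gamma(\mu K)^{(1+\nu)/2}}\le\frac1{C_0}.$$

**Proof.** Apply Lemma 4.3 to $[K',2K')$ with $\lambda=\mu K'$, for $K'=1,2,4,\dots,K/2$. Since $\ln(1+x)\le\sqrt x$ and $K'\zeta(K')\le K\zeta(K)$,

$$K'\ln\big(1+1100\,\zeta(K')\big)\le\sqrt{1100\,K'K\zeta(K)} .$$

Summing over $K'$ and including $j=0$ gives

$$\sum_{j<K}\ln(1+\rho_j)\le15\,p\,\ell(\gamma)\log_2(2K)+100K\sqrt{\zeta(K)} .$$

On the other hand, (10) with $\Theta=2e^3$ gives

$$G_K(\gamma)\ge3K-\ell(\gamma)-2e^3\sum_{j<K}\ln(1+\rho_j). \tag{12}$$

The right side is at least $2K$ if $C_0$ is large enough. □

The monotone case can now be settled.

**Theorem 4.1** *Assume (A1) and (A2). Let $\alpha=0$, $0<\delta\le1$ and $\ell=\ln(3/(r\delta))$. Then $\delta_k\le\delta$ as soon as*

$$k\ge C\,p\ell\ln(2p\ell)+\begin{cases}C_\nu\,(L/\delta)^{2/(1+\nu)}&\text{if }\nu<1,\\ C\,(L/\delta)\ln^2(2+L/\delta)&\text{if }\nu=1.\end{cases}$$

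**Proof.** Every cut is linear, and each copy added in Step 2 contributes at least $1/2$ to the curvature. Hence Lemma 4.5 applies with $\mu=1/2$ and $\gamma=\delta/105$. By the bounds on $\Xi$, its two conditions hold for some power of two $K\le k$. Lemma 4.4 then gives $\delta_k\le\delta_K\le\delta$. □

When $\alpha>0$, a good pair forces a large curvature. By Lemma 4.3, this leads in turn to a better pair. Put

$$\xi(K,\gamma)=L\,\Xi(K)\,\gamma^{-(1-\nu)/2}(\alpha K)^{-(1+\nu)/2}.$$

**Lemma 4.6** *There is an absolute constant $C_1$ with the following property. Let $\alpha>0$, let $(K,\gamma)$ be good, and suppose that*

$$C_1\Big(\frac{p\,\ell(\gamma)}K+\xi(K,\gamma)\Big)\le\omega\le1 .$$

*Then $(2K,\omega^{1/3}\gamma)$ is good.*

**Proof.** Put $\Theta=2e^3/\omega$ and $\lambda=\alpha K/(35\gamma)$. For this $\lambda$, the right side in Lemma 4.3 is at most $15\,p\,\ell(\gamma)+38500\,K\xi(K,\gamma)$. With $C_1=77000\,e^3$, this is at most $K/\Theta$.

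Let $K<k\le2K$, and suppose that $G_j(\gamma)\ge K$ for $K\le j<k$. Lemma 4.4 gives $\lambda_j\ge\lambda$ for these $j$. By Lemma 4.3 and (10),

$$G_k(\gamma)\ge2K+(k-K)\ln\frac\Theta2-K\ge K .$$

By induction, this inequality holds up to $k=2K$, where it reads $G_{2K}(\gamma)\ge4K+K\ln(1/\omega)$. Since $2K+1\le3K$, the claim follows from (11). □

**Theorem 4.2** *Assume (A1) and (A2). Let $\alpha>0$, $0<\epsilon\le1$, $\kappa=L/\alpha$ and $\ell=\ln(3/(r\alpha\epsilon))$. Then $\epsilon_K\le\epsilon$ for some $K$ with*

$$K\le\begin{cases}C_\nu\,\kappa^{2/(1+\nu)}\,\epsilon^{-(1-\nu)/(1+\nu)}+p\ln(2p)\,e^{C_\nu\sqrt\ell}&\text{if }\nu<1,\\ (\kappa+p)\ln^2(2+\kappa+p)\,e^{C\sqrt\ell}&\text{if }\nu=1.\end{cases} \tag{13}$$

*In particular, $\|y^k-y^*\|^2\le\epsilon$ for all $k\ge K$.*

**Proof.** Put $\gamma_0=1/10$, $\gamma_*=\alpha\epsilon/420$ and $\ell_*=\ell(\gamma_*)\le C\ell$. By Lemma 4.4, it suffices to find a good pair $(K,\gamma)$ with $\gamma\le\gamma_*$. Each operator cut contributes at least $\alpha/2$ to the curvature, and each feasibility cut comes with a copy that contributes at least $1/2$. Thus Lemma 4.5 applies with $\mu=\alpha/2$.

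*The case $\nu=1$.* Let

$$\omega(K)=\frac{C_1\big(p\ell_*+\kappa\log_2^2(2K)\big)}K .$$

By Lemma 4.5 there is a power of two $K_0\le C(\kappa+p\ell)\ln^2(2+\kappa+p\ell)$ such that $(K_0,\gamma_0)$ is good and $\omega(K_0)\le1/7$. For $K_i=2^iK_0$,

$$\omega(K_i)\le(i+1)^2\,2^{-i}\,\omega(K_0)\le2^{-i/2}.$$

Let $\gamma_i=2^{-i(i-1)/12}\gamma_0$. By Lemma 4.6, the pairs $(K_i,\gamma_i)$ are good up to and including the first $i$ with $\gamma_i\le\gamma_*$. This $i$ is at most $C\sqrt\ell$. Constants and powers of $\ell$ are absorbed by $e^{C\sqrt\ell}$, so (13) follows.

*The case $\nu<1$.* Let $\chi=(1+\nu)/(1-\nu)\ge1$. Choose a power of two $\hat K\le C_\nu\,p\ell\ln(2p\ell)$ so large that $C_1p\ell_*/\hat K\le2^{-3\chi-1}$, and that the first condition of Lemma 4.5 holds at $\gamma_0$ for all $K\ge\hat K$. Put

$$K_*=\hat K+C_\nu\,\kappa^{2/(1+\nu)}\epsilon^{-1/\chi},\qquad\bar\gamma(K)=\gamma_*(K_*/K)^\chi .$$

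The function $\Xi$ is bounded, and $\xi(K,\gamma)/\Xi(K)$ is proportional to $(\gamma K^\chi)^{-(1-\nu)/2}$. The constant in $K_*$ can therefore be chosen so that, for all $K$ and $\gamma$,

$$\xi(K,\gamma)\le\min\Big\{\frac{2^{-3\chi-1}}{C_1},\frac1{20C_0}\Big\}\Big(\frac{\bar\gamma(K)}\gamma\Big)^{(1-\nu)/2}. \tag{14}$$

Let $K_0$ be the least power of two with $K_0\ge\hat K$ and $\bar\gamma(K_0)\le\gamma_0$. At $\gamma=\gamma_0$ one has $\zeta(K_0)\le20\,\xi(K_0,\gamma_0)\le1/C_0$, so $(K_0,\gamma_0)$ is good. Define $K_i=2^iK_0$ and $\gamma_i=2^{u_i}\bar\gamma(K_i)$, where

$$u_0=\log_2\frac{\gamma_0}{\bar\gamma(K_0)}\ge0,\qquad u_{i+1}=u_i-\min\Big\{\frac i3,\frac{(1-\nu)u_i}6\Big\}.$$

As long as $\gamma_i\ge\gamma_*$, inequality (14) gives

$$C_1\Big(\frac{p\,\ell(\gamma_i)}{K_i}+\xi(K_i,\gamma_i)\Big)\le2^{-3\chi-1}\big(2^{-i}+2^{-(1-\nu)u_i/2}\big)\le\Big(\frac{\gamma_{i+1}}{\gamma_i}\Big)^3\le1 .$$

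By Lemma 4.6, the pairs $(K_i,\gamma_i)$ are good up to and including the first $i$ with $\gamma_i\le\gamma_*$. This index is reached at the latest when $u_i\le\chi$ and $K_i\ge2K_*$.

If $K_0>\hat K$, then $\bar\gamma(K_0/2)>\gamma_0$. Hence $u_0<\chi$ and $K_0<2K_*$, and the final $K_i$ is at most $4K_*$.

If $K_0=\hat K$, then $u_0\le\log_2(\gamma_0/\gamma_*)\le C\ell$. At most $C\sqrt\ell$ steps of the recursion can subtract $i/3$. Every other step multiplies $u_i$ by $1-(1-\nu)/6$. So $u_i\le1$ after $C_\nu\sqrt\ell$ steps, and the final $K_i$ is at most $\max\{4K_*,\hat Ke^{C_\nu\sqrt\ell}\}$. Both cases give (13). □

Step 2 was used only to find the first good pair. It can be dispensed with by means of the determinant argument of Nesterov [6], as adapted in [12, Lemma 4.2].

**Theorem 4.3** *If Step 2 is omitted, then Theorem 4.2 holds with $p$ replaced in (13) by $p+1/\alpha+m/r^2$. If $\Gamma=B$, it holds without change.*

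**Proof.** If $\Gamma=B$ and $\alpha>0$, then no cut is linear and Step 2 has no effect. In general, it suffices to show that $(K,1/10)$ is good for every power of two with

$$K\ge C\Big(\frac1\alpha+\frac m{r^2}\ln\frac3r\Big). \tag{15}$$

The preceding proof then applies, with $K_0$ (for $\nu=1$) or $\hat K$ (for $\nu<1$) taken at least this large.

When the $n$-th operator cut $s_j$ is made, $\lambda_j\ge\alpha n/2$. By (4), $\pi_j\le2/\sqrt{\lambda_j}$. So the operator cuts contribute at most $6\sqrt{K/\alpha}$ to $\sum_{j<K}\pi_j$.

For the feasibility cuts, write $a_j=a(y^j)$ and $M_j=I+r^2\sum_{i<j}a_ia_i^T$, the sum being over feasibility cuts. Since $\psi''(x)=x^{-2}$, one has $\psi(s/s')\ge r^2(s-s')^2/8$ for $0<s,s'\le2/r$. Hence (3) and $\lambda_j\ge1$ give

$$E_j(y)\ge\tfrac18\|y-c^j\|_{M_j}^2,\qquad\text{and so}\qquad\pi_j\le6\|a_j\|^*_{M_j}.$$

As $r\|a_j\|^*_{M_j}\le1$,

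$$\big(r\|a_j\|^*_{M_j}\big)^2\le2\ln\frac{\det M_{j+1}}{\det M_j}.$$

The trace of $M_K$ is at most $m+K$, so $\ln\det M_K\le m\ln(1+K/m)$. By the Cauchy–Schwarz inequality,

$$\sum_{j<K}\pi_j\le6\sqrt{K/\alpha}+\frac6r\sqrt{2Km\ln(1+K/m)} .$$

For $\gamma=1/10$ one has $\ln(1+\rho_j)\le10\pi_j$. Thus (12) and (15) give $G_K(1/10)\ge2K$. □

**Remark.** A feasible approximation is available at no extra cost in oracle calls. Let $w_j=1/(W_ks_j(c^k))$ on the operator cuts, and run the algorithm with $\alpha$ equal to half of a valid modulus, which changes only the constants in the bounds. Then $\sigma_j\ge\alpha\|y^j-y^*\|^2$ for these cuts, and (2) gives $\sum_jw_j\sigma_j\le N_k/W_k$. Hence $\sum_jw_jy^j\in\Gamma$ is an $\epsilon_k$-approximation of $y^*$.

**Remark.** A copy of $2-\|y\|^2$ changes the excess by at most $\ln2$. The updating steps of [12, Theorems 4.1 and 4.2] therefore still lead to a new $\theta$-center in $O(1)$ damped Newton steps. The arithmetic cost of each step does depend on the dimension.

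# 5 Linear Convergence

The dependence on $\epsilon$ in the Lipschitz case of (13) cannot be improved, apart from the constant in the exponent.

**Theorem 5.1** *Let $m=1$, $\Gamma=[-1,1]$, $T(y)=\frac12(y+\frac12)$ and $\alpha=\frac12$, so that $\kappa=p=r=1$. For every choice of approximate centers,*

$$|y^k-y^*|\ge\exp\big(-C\ln^2(2k)\big)\qquad(k\ge1).$$

*Thus the number of cuts needed for an iterate to be an $\epsilon$-approximation is $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ as $\epsilon\to0$.*

**Proof.** Use the coordinate $x=y+\frac12$. The solution is $x=0$, the first iterate is $x_0=\frac12$, and $s_j=\frac12x(x_j-x)$. So the iterates are positive and decreasing, and $\Omega^t=[0,x_{t-1}]$ for $t\ge1$. The center $c$ of $\Omega^t$ satisfies

$$\sum_{j<t}\frac1{x_j-c}=\frac tc+\frac{h'(c)}{h(c)},\qquad0\le\frac{h'(c)}{h(c)}\le\frac43 .$$

It follows that $c\ge x_{t-1}/2$ and $\sum_{j<t}c/(x_j-c)\le t+1$. Hence, for $x\in\Omega^t_{int}$,

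$$E_t(x)\ge t\ln\frac cx-\sum_{j<t}\ln\Big(1+\frac c{x_j-c}\Big)-\ln\frac43\ge t\ln\frac{x_{t-1}}{2x}-3t .$$

With $t=1$ and $x=x_1$ this gives $x_1\ge e^{-6}$. With $x=x_{2t}$ and Lemma 4.1 it gives

$$x_{2t}\ge\frac{x_t}{2e^3(2t)^{13}} .$$

Iterating over $t=1,2,4,\dots$ proves the lower bound. The matching upper bound is Theorem 4.2. □

In this example the cuts use the exact modulus, and the solution lies on the boundary of every cut. When the solution is a zero of the operator and there are no feasibility cuts, halving the modulus restores linear convergence.

**Theorem 5.2** *Let $\Gamma=B$ and $T(y^*)=0$. Suppose that $T$ is $L$-Lipschitz and strongly monotone with modulus $2\alpha>0$, while the cuts use $\alpha$. Let $\kappa=L/\alpha$, $0<\epsilon\le1$ and $\ell=\ln(3/(\alpha\epsilon))$. Then some $y^k$ with $k\le C\kappa^3\ell$ is an $\epsilon$-approximation of $y^*$.*

**Proof.** Let $\gamma=\alpha\epsilon/420$, and suppose that $d_j=\|y^j-y^*\|>\sqrt\epsilon$ for all $j<K$. The hypotheses and (4) give

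$$\sigma_j\ge\alpha d_j^2,\qquad\pi_j\le\frac{2Ld_j}{\sqrt{\lambda_j}},\qquad s_i(c^j)\le7Ld_i(d_i+d_j)\quad(i<j).$$

Group the indices $j<K$ according to the dyadic range of $d_j$. There are $n_0\le C\ell$ groups. Suppose that $j$ is the $n_j$-th member of its group, and let $\bar d_j=\min_{i<j}d_i$.

The earlier members of the group give $\lambda_j\ge(n_j-1)/(42\kappa d_j^2)$. For $j\ge1$, the earlier iterate closest to $y^*$ gives $\lambda_j\ge1/(7\kappa(\bar d_j+d_j)^2)$. Use the first bound if $n_j\ge2$ and the second if $n_j=1$. In both cases

$$\rho_j\le\frac{2\kappa}{d_j\sqrt{\lambda_j}}\le\frac{19\,\kappa^{3/2}}{\sqrt{n_j}}\cdot\frac{\bar d_j}{\bar d_{j+1}}\qquad(1\le j<K).$$

The product of the ratios $\bar d_j/\bar d_{j+1}$ is at most $2/\sqrt\epsilon$, and $\ln\rho_0\le C\ell$. By $n!\ge(n/e)^n$ and convexity, $\sum_{j<K}\ln n_j\ge K\ln(K/(en_0))$. The first inequality of (10) now gives

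$$G_K(\gamma)\ge\frac K2\ln\frac K{en_0}-K\ln(38\,\kappa^{3/2})-C\ell .$$

This is at least $K/2$ once $K\ge C\kappa^3\ell$. By Lemma 4.4, $y^K$ is then an $\epsilon$-approximation. □

With restarts, a nearly linear dependence on $\kappa$ can be combined with a polylogarithmic dependence on $\epsilon$, and feasibility cuts are allowed.

**Theorem 5.3** *Let $\alpha>0$. Suppose that the oracle is defined on the ball $2B$ and that (A1) and (A2) hold there, with $\nu=1$. Let $\epsilon$, $\kappa$ and $\ell$ be as in Theorem 4.2. Then the algorithm with linear cuts, restarted on shrinking balls, finds an $\epsilon$-approximation of $y^*$ in $\Gamma$ with at most*

$$C\big(\kappa\ln^2(2+\kappa)+p\ell\ln(2p\ell)\big)\ln\frac2\epsilon$$

*cuts.*

**Proof.** Run the algorithm with $\alpha$ replaced by $0$ in the cuts, until $\delta_k\le\alpha/16$. By (6), this gives $\bar y\in\Gamma$ with $\|\bar y-y^*\|\le R/2$ for $R=1/2$.

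Given such $\bar y$ and $R\le1/2$, substitute $y=\bar y+Rx$ with $x\in B$. The operator $x\mapsto T(\bar y+Rx)$ has modulus $\alpha R$, and its solution corresponds to $y^*$. Take $4a$ as the oracle normal, and let $z'=y^*+\frac R4(z-y^*)$. Then

$$\langle a(y),y-z'\rangle\ge\frac R4,\qquad\frac{\|z'-\bar y\|}R\le1-\frac r4 .$$

So the new problem satisfies (A1) and (A2) with $r/4$ and $4RL$ in place of $r$ and $L$. Run the algorithm on it, with linear cuts, until $\delta_k\le\alpha R/16$. By (6), the new $\bar y$ lies within $R/4$ of $y^*$, and $R$ can be halved.

After $C\ln(2/\epsilon)$ stages, $R\le\sqrt\epsilon$. By Theorem 4.1, each stage takes at most $C(\kappa\ln^2(2+\kappa)+p\ell\ln(2p\ell))$ cuts. □

**Remark.** Two questions are left open. One is whether the squared logarithms in the Lipschitz bounds are necessary. The other is whether $\kappa^3$ in Theorem 5.2 can be lowered to nearly $\kappa$ without restarts.

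# References

[1] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen", *Archiv der Mathematik*, 15, 445–447 (1964).

[2] J.L. Goffin, P. Marcotte and D. Zhu, "An analytic center cutting plane method for pseudomonotone variational inequalities", *Operations Research Letters*, 20, 1–6 (1997).

[3] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization", *Mathematical Programming*, 149, 1–45 (2015).

[4] H.J. Lüthi and B. Büeler, "The analytic center quadratic cut method for strongly monotone variational inequality problems", *SIAM Journal on Optimization*, 10, 415–426 (2000).

[5] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM Journal on Optimization*, 15, 229–251 (2004).

[6] Yu. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming*, 69, 149–176 (1995).

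[7] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).

[8] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities", *Discrete and Continuous Dynamical Systems*, 31, 1383–1396 (2011).

[9] Yu. Nesterov and J.P. Vial, "Homogeneous analytic center cutting plane methods for convex problems and variational inequalities", *SIAM Journal on Optimization*, 9, 707–728 (1999).

[10] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288 (2026).

[11] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems", *Mathematical Programming*, 185, 1–35 (2021).

[12] F. Sharifi Mokhtarian, "Strongly monotone variational inequalities with constraints given by a separation oracle", *Les Cahiers du GERAD*, G-2001-26 (2001).

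[13] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov, "Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle", arXiv:1806.05140 (2018).

[14] L.C. Young, "An inequality of the Hölder type, connected with Stieltjes integration", *Acta Mathematica*, 67, 251–282 (1936).

[15] J. Zhang, M. Hong and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems", *Mathematical Programming*, 194, 901–935 (2022).

[16] Z. Zhang and S. Sra, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions", arXiv:2507.19465 (2025).
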